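# Sharp Bounds for Least Favorable Sequences of Priors in Estimation of the Normal Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsukuma and Kubokawa constructed a least favorable sequence of priors for the normal covariance matrix by truncating a Haar measure. We determine how far such a construction can be improved, for the Wishart model with fixed $n\ge p\ge2$ and the Stein loss. Among all priors with mutual information at most $L$, the largest Bayes risk falls short of the minimax risk by $(K_{n,p}+o(1))/L^2$ as $L\to\infty$. Among all priors with at most $N$ atoms, it falls short by $(\Lambda_{n,p}+o(1))/(\log N)^2$. Both constants solve variational problems in $p-1$ variables, are explicit for $p=2$, and are approached by priors with ordered innovation variances. We also find the limiting Bayes risk of the truncated Haar priors for every choice of truncation exponents, and hence a necessary and sufficient condition for them to be least favorable.

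*AMS 2020 subject classifications:* Primary 62C20; secondary 62C10, 62H12.

*Key words and phrases:* Bayes risk, covariance matrix, least favorable prior, Loomis–Whitney inequality, mutual information, restricted parameter space.

## 1 Introduction

A least favorable sequence of priors certifies that an estimator is minimax, and it shows where in the parameter space estimation is hard. Once one such sequence is known, it is natural to ask how small a certificate of given accuracy can be.

For the normal covariance matrix, the estimator of James and Stein (1961) is minimax under the Stein loss by the invariance theorem of Kiefer (1957). Tsukuma and Kubokawa (2012) obtained an explicit least favorable sequence. They restricted a Haar measure to the set where the Cholesky factor of the precision matrix satisfies $1/k<\theta_{ii}<k$ and $|\theta_{ij}|<k^{c_{ij}}\theta_{ii}$, with $c_{ij}=3(i-j)-1$. Maruyama and Strawderman (2018) gave a Gaussian version, and Marchand and Strawderman (2012) gave general sufficient conditions for a restriction to preserve the minimax risk. These results concern limits only. They do not say whether the rapid growth of the priors is necessary.

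Quantitative results are known for commutative groups. Levit (1980) and Bickel (1981) found the second order minimax risk for a normal mean in a long interval, and Gajek and Kaluszka (1994) treated a scale parameter. Barletta and Dytso (2026) bounded the support size of least favorable priors for a bounded normal mean. In each case the parameter set is prescribed. Here the group is noncommutative, and the prior may have any shape.

Let $\Delta(\pi)$ be the minimax risk minus the Bayes risk of a proper prior $\pi$. We call it the *deficit*. Let $\mathcal I(\pi)$ be the mutual information between the parameter and the data. For fixed $n\ge p\ge 2$ and the Stein loss, we prove that, as $L,N\to\infty$,
$$
\inf_{\mathcal I(\pi)\le L}\Delta(\pi)\sim\frac{K_{n,p}}{L^2},\qquad
\inf_{|\operatorname{supp}\pi|\le N}\Delta(\pi)\sim\frac{\Lambda_{n,p}}{(\log N)^2}. \tag{1.1}
$$
Thus deficit $\varepsilon$ requires information of order $\varepsilon^{-1/2}$, and exponentially many atoms. The sequence of Tsukuma and Kubokawa uses information of order at least $\varepsilon^{-1}$.

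Section 2 gives a lower bound for arbitrary sequences of priors. Its proof improves on the James–Stein estimator by shrinking the logarithms of the innovation variances, relative to an origin estimated from the remaining Cholesky coordinates. The origin is controlled by an inequality of Loomis–Whitney type.

Section 3 constructs matching priors and proves (1.1). It also finds the largest minimax risk, to second order, among restrictions with a given covering number. The construction uses widely separated innovation variances. The relevance of widely separated eigenvalues to minimaxity was studied by Takemura and Sheena (2005).

Section 4 returns to the truncated Haar priors. For arbitrary exponents, the limiting Bayes risk is an average over directed graphs determined by maximum weight matchings. For the sets above, the smallest exponents that work are $c_{ij}=2(i-j)$. Concluding remarks are in Section 5, and three lemmas are proved in the appendix.

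## 2 A General Lower Bound for the Deficit

### 2.1 The model

Throughout, the integers $n\ge p\ge2$ are fixed, and $c,C$ denote positive constants that may change from line to line. We observe $V\sim\mathcal W_p(n,\Sigma)$ and use the Stein loss $\operatorname{tr}\Sigma^{-1}\delta-\log|\Sigma^{-1}\delta|-p$.

Let $\mathcal T^+$ be the group of lower triangular matrices with positive diagonal. Let $\mathcal N$ be the subgroup with unit diagonal, on which Lebesgue measure is left and right invariant. Write $V=TT^t$ and $\Sigma^{-1}=\Theta^t\Theta$ with $T,\Theta\in\mathcal T^+$. The pivot $Z=\Theta T$ has independent entries, with $z_{ii}^2\sim\chi^2_{n-i+1}$ and $z_{ij}$ standard normal for $i>j$.

For $x\in\mathbb R^p$ put $e^x=\operatorname{diag}(e^{x_i})$, and factor
$$
T=Ue^x,\qquad\Theta^{-1}=Ge^\xi,\qquad Z=U^\circ e^{x^\circ}\qquad(U,G,U^\circ\in\mathcal N).
$$
The numbers $e^{2\xi_i}$ are the innovation variances of Pourahmadi (1999), and $G^{-1}$ contains the autoregressive coefficients. We have
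$$
U=Ge^\xi U^\circ e^{-\xi},\qquad x=\xi+x^\circ. \tag{2.1}
$$
For $i<p$ let $s_i=x_i-x_{i+1}$, $\sigma_i=\xi_i-\xi_{i+1}$ and $w_i=i(p-i)$, and put
$$
w(s)=\sum_{i=1}^{p-1}w_is_i=\sum_{i=1}^p(p+1-2i)x_i .
$$
The measure $dU\,dx$ is right invariant on $\mathcal T^+$, and $\gamma(dT)=\prod_i t_{ii}^{-i}\,dT=e^{w(s)}dU\,dx$ is left invariant. The density of $T$ with respect to $dU\,dx$ is
$$
f_\Sigma(T)=f_0(\Theta T)e^{w(s)},\qquad f_0(Z)\propto|Z|^n\exp(-\operatorname{tr}ZZ^t/2). \tag{2.2}
$$

Let $W=Z^tZ$, $d_i=(n+p+1-2i)^{-1}$ and $D=\operatorname{diag}(d_i)$, so that $EW=D^{-1}$. An estimator $TA(T)T^t$ has loss $\operatorname{tr}AW-\log|AW|-p$. The James–Stein estimator has $A=D$ and constant risk $R_0$. The Bayes estimator for $\pi$ has $A=B^{-1}$, where $B=E[W\mid T]$. Its Bayes risk $r(\pi)$ and the deficit $\Delta(\pi)=R_0-r(\pi)$ therefore satisfy
$$
r(\pi)=E\log|B|-E\log|W|,\qquad
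\Delta(\pi)=-E\log|DB|=E[\operatorname{tr}DB-\log|DB|-p]. \tag{2.3}
$$

We shall use the estimators $\delta_\phi=T\operatorname{diag}\{d_i(1-\phi_i)\}T^t$. Here $\phi_i(U,x)$ is measurable, bounded by $1/2$ in absolute value, and has bounded continuous derivatives in $x$. By (2.2), $\partial\log f_\Sigma/\partial x_i=d_i^{-1}-W_{ii}$. Stein's integration by parts gives
$$
R_0-R(\delta_\phi,\Sigma)=E_\Sigma\sum_{i=1}^p\Big\{d_i\frac{\partial\phi_i}{\partial x_i}+\phi_i+\log(1-\phi_i)\Big\}. \tag{2.4}
$$
No smoothness in $U$ is required.

### 2.2 The lower bound

For $i=1,\dots,p$ let $\nabla_i=\partial/\partial s_i-\partial/\partial s_{i-1}$, omitting terms with index $0$ or $p$. Let $\mathcal H$ be the set of $\psi\in H_0^1((0,\infty)^{p-1})$ with $\int\psi^2=1$, and define
$$
\mathcal E(\psi)=2\sum_{i=1}^pd_i^2\int(\nabla_i\psi)^2\,ds .
$$
This is comparable to the usual Dirichlet integral. The next theorem says that any sequence of priors is at best as efficient as a single profile $\psi\in\mathcal H$.

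**Theorem 2.1** *Let $\pi_k$ be priors, let $g_k$ be positive probability densities with respect to $dU\,dx$, and let $L_k\to\infty$. Put $\iota_k=\log\{f_\Sigma(T)/g_k(T)\}$, where $\Sigma\sim\pi_k$ and $T\sim f_\Sigma$. Suppose that $L_k^2\Delta(\pi_k)\to\Delta_*<\infty$ and that $\iota_k/L_k$ converges in law to a real random variable $\iota_*$. Then there is $\psi\in\mathcal H$ such that*
$$
\mathcal E(\psi)\le\Delta_*\qquad\text{and}\qquad\int_{\{w>t\}}\psi^2\le P(\iota_*>t)\quad\text{for all }t .
$$

We need two lemmas. For $i<p$, let $H_i(t)\in\mathcal N$ have $t$ in position $(i+1,i)$ and zeros elsewhere below the diagonal. Every $u\in\mathcal N$ is uniquely of the form $u'H_i(t)$ with $u'_{i+1,i}=0$, and $du=du'\,dt$. Write $u'=\Pi_iu$.

**Lemma 2.1** *Let $A\subset\mathcal N$ have measure $0<|A|<\infty$. If $\Pi_iA$ is contained in a set of measure at most $v_i$ for each $i<p$, then*
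$$
|A|\ge c\prod_{i=1}^{p-1}(|A|/v_i)^{w_i},
$$
*where $c$ depends only on $p$.*

For $p=3$ this is the Loomis–Whitney inequality of the Heisenberg group; see Fässler, Orponen and Pinamonti (2020). It belongs to the family of inequalities studied by Tao and Wright (2003) and Stovall (2011), and we claim no novelty for it. The second lemma is a form of the variational characterization of Fisher information due to Huber (1964).

**Lemma 2.2** *Let $\mu$ be a probability measure on $\mathbb R^{p-1}$ such that*
$$
\int\sum_{i=1}^p\big(d_i\nabla_i\Phi_i-\Phi_i^2/2\big)\,d\mu\le\Delta_*\quad\text{for all }\Phi_1,\dots,\Phi_p\in C_c^\infty(\mathbb R^{p-1}). \tag{2.5}
$$
*Then $\mu$ has a density $\psi^2$ with $\psi\in H^1(\mathbb R^{p-1})$ and $\mathcal E(\psi)\le\Delta_*$.*

**Proof of Theorem 2.1.** We suppress $k$. An inequality $a\le b+O_P(1)$ means that $(a-b)_+$ is bounded in probability, and similarly for other orders.

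*Step 1: an estimated origin.* Choose a nonnegative $\chi\in C_c^\infty(\mathbb R^{p-1})$ whose integer translates sum to one. Introduce a random index $\zeta\in\mathbb Z^{p-1}$ by
$$
P(\zeta=\nu\mid\Sigma,T)=\chi(s/L^2-\nu).
$$
Let $q^\nu$ be the conditional density of $U$ given $\zeta=\nu$. Put
$$
\bar q_i^\nu(u)=\int q^\nu(uH_i(t))\,dt,\qquad\kappa_i^\nu(u)=\log\frac{q^\nu(u)}{\bar q_i^\nu(u)},
$$
with $\kappa_i^\nu=0$ where this is not a finite number. Thus $\bar q_i^\nu$ is the density of $\Pi_iU$ given $\zeta=\nu$, and $q^\nu/\bar q^\nu_i$ is the conditional density along a fiber of $\Pi_i$. Write $q,\bar q_i,\kappa_i$ for the values at $(\nu,u)=(\zeta,U)$, and set $X=(s-\kappa)/L$. We shall prove
$$
X_i\ge-o_P(1)\quad(i<p),\qquad w(X)\le\iota/L+o_P(1). \tag{2.6}
$$

*Step 2: likelihood ratios.* Let $q_\Sigma$ and $\bar q_{\Sigma,i}$ be the densities of $U$ and $\Pi_iU$ given $\Sigma$. The map $u\mapsto e^{-\xi}ue^\xi$ has Jacobian $e^{w(\sigma)}$ and sends $H_i(t)$ to $H_i(te^{\sigma_i})$. By (2.1),
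$$
q_\Sigma(U)=e^{w(\sigma)}q_{I_p}(U^\circ),\qquad\bar q_{\Sigma,i}(U)=e^{w(\sigma)-\sigma_i}\bar q_{I_p,i}(U^\circ).
$$
The factors depending on $U^\circ$ are positive and finite almost surely, and their laws are fixed.

For fixed $\Sigma$ and $\nu$, each of the ratios
$$
\frac{q^\nu}{q_\Sigma},\qquad\frac{\bar q_i^\nu}{\bar q_{\Sigma,i}},\qquad\frac{q^\nu/\bar q_i^\nu}{q_\Sigma/\bar q_{\Sigma,i}}
$$
has $P_\Sigma$-expectation at most one. The law of $s-\sigma$ is fixed. Hence, with probability tending to one, $\zeta$ lies in a set of boundedly many indices determined by $\Sigma$. Markov's inequality and a union bound give
$$
\log q\le w(\sigma)+O_P(1),\qquad\log\bar q_i\le w(\sigma)-\sigma_i+O_P(1),\qquad\kappa_i\le\sigma_i+O_P(1). \tag{2.7}
$$
The last inequality proves the first part of (2.6).

Let $\tilde g$ be the $U$-marginal of $g$. Conditioning on $\zeta$ gives $E[\tilde g(U)/q]\le1$. Conditioning on $(\Sigma,U)$ gives $E[(g/\tilde g)/(f_\Sigma/q_\Sigma)]\le1$. Two applications of Markov's inequality now yield
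$$
\log q\ge w(\sigma)-\iota-O_P(1). \tag{2.8}
$$

*Step 3: comparison of the density with its fiber densities.* We have $\iota=O_P(L)$, $\sigma=L^2\zeta+O_P(L^2)$ and $\log\bar q_i=\log q-\kappa_i$. By (2.7) and (2.8), each of $\log q,\log\bar q_1,\dots,\log\bar q_{p-1}$ is therefore within $O_P(L^2)$ of a number determined by $\zeta$. With probability tending to one, the vector $(l_0,\dots,l_{p-1})$ of their integer parts belongs to a list of at most $L^{3p}$ vectors determined by $\zeta$.

Fix $\nu$ and a vector in its list. Let $A\subset\mathcal N$ be the set on which the integer parts take these values, and let $\beta=\int_Aq^\nu$. The sets with $\beta<L^{-3p-1}$ have total conditional probability at most $1/L$, so we discard them. For each remaining set,
$$
\beta e^{-l_0-1}\le|A|\le e^{-l_0}.
$$
Moreover $\Pi_iA$ is contained in $\{\bar q_i^\nu\ge e^{l_i}\}$, which has measure at most $e^{-l_i}$. Lemma 2.1 gives $e^{-l_0}\ge c\prod_i(\beta e^{l_i-l_0-1})^{w_i}$. Taking logarithms, we obtain
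$$
\log q\le w(\kappa)+C\log L
$$
with probability tending to one. Together with (2.8), this proves the second part of (2.6).

By (2.6), $X$ is bounded in probability. Along a subsequence, $(X,\iota/L)$ converges in law to a pair $(X_*,\iota_*)$ with $X_*\in[0,\infty)^{p-1}$ and $w(X_*)\le\iota_*$.

*Step 4: an improved estimator.* Given $\Phi_1,\dots,\Phi_p\in C_c^\infty$, let
$$
\phi_i(U,x)=\frac1L\sum_\nu\chi(s/L^2-\nu)\,\Phi_i\Big(\frac{s-\kappa^\nu(U)}L\Big)=\frac1LE[\Phi_i(X)\mid T].
$$
The sum has boundedly many nonzero terms, and $\kappa^\nu$ does not depend on $x$. Hence, uniformly,
$$
\frac{\partial\phi_i}{\partial x_i}=L^{-2}E[\nabla_i\Phi_i(X)\mid T]+O(L^{-3}).
$$
By Jensen's inequality,
$$
\phi_i+\log(1-\phi_i)\ge-\tfrac12L^{-2}E[\Phi_i(X)^2\mid T]-O(L^{-3}).
$$
Averaging (2.4) over $\pi$ gives
$$
L^2\Delta(\pi)\ge E\sum_i\{d_i\nabla_i\Phi_i(X)-\Phi_i(X)^2/2\}-O(1/L).
$$
The law of $X_*$ thus satisfies (2.5), and Lemma 2.2 provides its density $\psi^2$. An $H^1$ function that vanishes almost everywhere outside a convex open set belongs to $H^1_0$ of that set, so $\psi\in\mathcal H$. The tail bound follows from $w(X_*)\le\iota_*$. ∎

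## 3 Optimal Sequences of Prior Distributions

### 3.1 Priors with ordered innovation variances

Call $\psi\in\mathcal H$ *regular* if $\psi\in C_c^\infty((0,\infty)^{p-1})$ and $\int_{\{\psi\neq0\}}|\nabla\psi|^6\psi^{-4}<\infty$. Any smooth compactly supported $\psi\in\mathcal H$ is an $H^1$ limit of regular functions with the same support. Indeed, for $\psi^3/(\psi^2+\eta^2)$ the last integrand is at most $3^6\eta^{-4}|\nabla\psi|^6$, and we may normalize and let $\eta\to0$.

**Theorem 3.1** *For every regular $\psi$ there are finitely supported priors $\pi_L$ such that, as $L\to\infty$,*
$$
\Delta(\pi_L)\le\frac{\mathcal E(\psi)+o(1)}{L^2},\qquad
\mathcal I(\pi_L)\le L\int w\psi^2+O(\log L),
$$
$$
\log|\operatorname{supp}\pi_L|\le L\max_{\operatorname{supp}\psi}w+O(\log L).
$$
*For large $L$, all atoms have strictly decreasing innovation variances and uniformly bounded autoregressive coefficients.*

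The proof uses the following continuity property of the Bayes risk.

**Lemma 3.1** *Let $W$ and $W'$ both have the law of $Z^tZ$, and let $X,X'$ be random vectors. Suppose that, with probability at least $1-\varepsilon$, we have $X=X'$ and $\|W-W'\|\le\varepsilon\operatorname{tr}W$, where $0<\varepsilon<1$. Then*
$$
\big|E\log\det E[W\mid X]-E\log\det E[W'\mid X']\big|\le C\varepsilon^{1/10}.
$$

**Proof of Theorem 3.1.** We first define a continuous prior $\tilde\pi_L$, under which $G$, $\sigma$ and $\xi_p$ are independent. The subdiagonal entries of $G$ are independent and uniform on $[0,1]$. The vector $\sigma/L$ has density $\psi^2$, and $\xi_p/L^2$ has density proportional to $(1-t^2)_+^6$.

On the support, $\sigma_i\ge cL$ for every $i$. Hence $\|e^\xi U^\circ e^{-\xi}-I_p\|\le Ce^{-cL}\|U^\circ\|$. Also $E\|U^\circ\|<\infty$, since $u^\circ_{ij}=z_{ij}/z_{jj}$ and $n-j+1\ge2$ for $j<p$.

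Right multiplication by $Q\in\mathcal N$ preserves volume and moves points of the unit cube by at most $C\|Q-I_p\|$. It therefore changes the law of $G$ by at most $C\|Q-I_p\|$ in total variation. By (2.1), the law of $(U,\xi,Z)$ is within $Ce^{-cL}$ of a law under which $U$ is independent of $(\xi,Z)$. Lemma 3.1 and (2.3) give
$$
\Delta(\tilde\pi_L)=-E\log\det(D\,E[W\mid x])+O(e^{-cL}). \tag{3.1}
$$

The subdiagonal entries of $Z$ are independent of $\xi$ and of the diagonal of $Z$. So $E[W\mid x]$ is diagonal, with entries $E[z_{ii}^2\mid x]+p-i$. Let $\tau_i$ be the $i$th partial derivative of the log density of $\xi$. The corresponding derivative for $x^\circ$ is $n-i+1-z_{ii}^2$. Both have the same conditional mean given $x=\xi+x^\circ$, namely the derivative of the log density of $x$. Thus
$$
d_iE[W_{ii}\mid x]=1-y_i,\qquad y_i=d_iE[\tau_i\mid x].
$$
We have $Ey_i=0$. Jensen's inequality and regularity give
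$$
\sum_iEy_i^2\le\frac{2\mathcal E(\psi)+o(1)}{L^2},\qquad Ey_i^6=O(L^{-6}).
$$

With $\ell(t)=t-1-\log t$, the main term in (3.1) is $\sum_iE\ell(1-y_i)$. If $|y_i|\le1/2$, then $\ell(1-y_i)\le y_i^2/2+|y_i|^3$. The complementary event has probability $O(L^{-6})$. It contributes $O(L^{-3})$ by the Cauchy–Schwarz inequality, because $E\ell(1-y_i)^2\le E\ell(d_iW_{ii})^2<\infty$. Consequently $\Delta(\tilde\pi_L)\le(\mathcal E(\psi)+o(1))/L^2$.

We next discretize. Let $h=L^{-30}$, and round $\xi$ down to $\xi'\in h\mathbb Z^p$. Choose $Q\in\mathcal N$ with $0\le Q_{ij}<he^{\xi_i'-\xi_j'}$ so that $G'=GQ$ satisfies $G'_{ij}\in he^{\xi_i'-\xi_j'}\mathbb Z$ for all $i>j$. This can be done recursively in $i$, since
$$
G'_{ij}=G_{ij}+Q_{ij}+\sum_{j<m<i}G_{im}Q_{mj}.
$$
Let $\pi_L$ be the prior under which $\Theta^{-1}=G'e^{\xi'}$. The matrices $G'$ and their inverses are uniformly bounded. There are $L^{O(1)}$ values of $\xi'$, and for each of them at most $Ch^{-p(p-1)/2}e^{w(\sigma')}$ values of $G'$, where $\sigma'_i=\xi'_i-\xi'_{i+1}$. This proves the assertions about the atoms.

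By construction $G'e^{\xi'}=Ge^\xi R$ with $\|R-I_p\|\le Ch$. By Pinsker's inequality, $\mathcal W_p(n,RR^t)$ is within $Ch$ of $\mathcal W_p(n,I_p)$ in total variation. Given $(G,\xi)$, we can therefore couple the pivots of the two models so that $RZ'=Z$ with probability at least $1-Ch$. On this event the observations coincide and $\|W'-W\|\le Ch\operatorname{tr}W$. Lemma 3.1 gives $\Delta(\pi_L)=\Delta(\tilde\pi_L)+O(L^{-3})$.

Finally, $\mathcal I(\pi_L)\le E\log(f_\Sigma/g)$ for every density $g$. Take the product of standard Cauchy densities in the coordinates $(U,x)$, for which $-E\log g=O(\log L)$. Since $f_0$ is bounded, (2.2) gives $E\log f_\Sigma\le L\int w\psi^2+C$. ∎

### 3.2 The sharp constants

Define
$$
K_{n,p}=\inf_{\psi\in\mathcal H}\mathcal E(\psi)\Big(\int w\psi^2\Big)^2,\qquad
\Lambda_{n,p}=\inf\{\mathcal E(\psi):\psi\in\mathcal H,\ \psi=0\text{ on }\{w>1\}\}.
$$
Thus $\Lambda_{n,p}$ is the first Dirichlet eigenvalue of $-2\sum_id_i^2\nabla_i^2$ on the simplex $\{s:\ s_i>0,\ w(s)<1\}$. The inequalities of Hardy and Jensen give
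$$
\mathcal E(\psi)\ge c\int s_1^{-2}\psi^2\ge c\Big(\int w\psi^2\Big)^{-2},
$$
so $\Lambda_{n,p}\ge K_{n,p}>0$.

Let $\mathcal P_N$ be the family of nonempty sets of covariance matrices that can be covered by $N$ sets of the form $\{\Sigma:\Sigma_j/2\le\Sigma\le2\Sigma_j\}$, with $\Sigma_j$ positive definite. Let $R(P)$ be the minimax risk under the restriction $\Sigma\in P$.

**Theorem 3.2** *For fixed $n\ge p\ge2$ and the Stein loss,*
$$
\lim_{L\to\infty}L^2\inf_{\mathcal I(\pi)\le L}\Delta(\pi)=K_{n,p}, \tag{3.2}
$$
$$
\lim_{N\to\infty}(\log N)^2\inf_{|\operatorname{supp}\pi|\le N}\Delta(\pi)
=\lim_{N\to\infty}(\log N)^2\Big\{R_0-\sup_{P\in\mathcal P_N}R(P)\Big\}=\Lambda_{n,p}. \tag{3.3}
$$

**Proof.** For the upper bounds, note that both constants can be approached by regular functions, by cutoff and smoothing. In the case of $K_{n,p}$, the functional is invariant under dilation, so we can make $\int w\psi^2$ slightly smaller than one. In the case of $\Lambda_{n,p}$, we can take the support inside the open simplex. Theorem 3.1 then gives the upper bounds, with $L=\log N$ in (3.3). For the restricted problem we use $R(\operatorname{supp}\pi)\ge r(\pi)$.

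For the lower bound in (3.2), take $L_k\to\infty$ and priors with $\mathcal I(\pi_k)\le L_k$ and $L_k^2\Delta(\pi_k)\to\Delta_*<\infty$. Let $g_k$ be the marginal density of $T$, so that $E\iota_k=\mathcal I(\pi_k)$. Since $P(\iota_k<-t)\le e^{-t}$, we have $E(\iota_k)_+\le L_k+1$. A subsequence of $\iota_k/L_k$ thus converges in law to some $\iota_*\ge0$ with $E\iota_*\le1$. Theorem 2.1 gives $\psi\in\mathcal H$ with $\int w\psi^2\le1$ and $\mathcal E(\psi)\le\Delta_*$. Hence $\Delta_*\ge K_{n,p}$.

For (3.3), let $\pi$ be concentrated on a set $P\in\mathcal P_N$, and take $g=N^{-1}\sum_jf_{2\Sigma_j}$. If $\Sigma_j/2\le\Sigma\le2\Sigma_j$, then $f_\Sigma\le2^{np}f_{2\Sigma_j}$. Thus $\iota\le\log N+np\log2$. With $L=\log N$, every limit $\iota_*$ lies in $[0,1]$. The same subsequence argument gives
$$
\Delta(\pi)\ge(\Lambda_{n,p}-o(1))/(\log N)^2, \tag{3.4}
$$
uniformly in $P$ and $\pi$. This includes all priors with at most $N$ atoms.

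It remains to pass from priors to $R(P)$. We may enlarge $P$ to the union of the covering sets, which is compact. Consider the convex class of estimators $TAT^t$ for which $A$ and $A^{-1}$ are bounded. Their risks are finite and continuous in $\Sigma$. By (A.1) in the appendix, the infimum of their average risks under $\pi$ is $r(\pi)$.

The theorem of Fan (1953) permits interchange of the maximum and infimum for a real function that is concave and continuous on a compact convex set in the maximizing variable, and convex in the other. Applied to the average risk, it gives $R(P)=\sup_{\pi(P)=1}r(\pi)$. Now (3.4) completes the proof. ∎

By monotonicity, the infimum in (3.2) is positive for every $L>0$. Thus every least favorable sequence has $\mathcal I(\pi_k)\to\infty$ and
$$
\liminf_{k\to\infty}\mathcal I(\pi_k)^2\Delta(\pi_k)\ge K_{n,p}.
$$
Likewise, as $\varepsilon\to0$, the least number of atoms of a prior with deficit at most $\varepsilon$ is
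$$
\exp\big\{(1+o(1))\sqrt{\Lambda_{n,p}/\varepsilon}\big\}.
$$

**Corollary 3.1** *Let $-a_0=-2.338\ldots$ be the first zero of the Airy function. For $p=2$ and $n\ge2$,*
$$
K_{n,2}=\frac{16a_0^3}{27}\,\frac{n^2+1}{(n^2-1)^2},\qquad\Lambda_{n,2}=4\pi^2\,\frac{n^2+1}{(n^2-1)^2}.
$$

**Proof.** Here $w(s)=s$ and $\mathcal E(\psi)=4(n^2+1)(n^2-1)^{-2}\int(\psi')^2$. The first Dirichlet eigenvalue of $-d^2/ds^2$ on $(0,1)$ is $\pi^2$, which gives $\Lambda_{n,2}$. That of $-d^2/ds^2+s$ on $(0,\infty)$ is $a_0$. Optimizing over dilations, with $\min_{t>0}(\alpha t^{-2}+\beta t)=3(\alpha\beta^2/4)^{1/3}$, shows that the infimum of $\int(\psi')^2\,(\int s\psi^2)^2$ is $4a_0^3/27$. ∎

## 4 Truncated Haar Priors with Arbitrary Exponents

### 4.1 The limiting Bayes risk

Let $\Omega\subset\mathbb R^p$ be bounded, open and nonempty. Let $c_{ij}$, $i>j$, be arbitrary real numbers, and put $c_{ii}=0$. In this section $\pi_k$ is the normalized restriction of $\gamma(d\Theta)$ to
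$$
P_k=\big\{\Theta\in\mathcal T^+:\ (\log\theta_{ii}/\log k)_{i\le p}\in\Omega,\ \ |\theta_{ij}|<k^{c_{ij}}\theta_{ii}\ (i>j)\big\}.
$$
All three sequences in Tsukuma and Kubokawa (2012) have this form.

For $a\in\Omega$ and $i\le p$, form a bipartite graph whose rows and columns are indexed by $1,\dots,i-1$. Join row $m$ to column $j$ when $j\le m$, with weight
$$
b_{mj}=a_m+c_{mj}-a_i-c_{ij}.
$$
Let $J_i$ be the set of rows covered by a matching of maximum weight, where the empty matching is allowed. The best weight for a given row set $J$ is $\sum_{m\in J}(a_m-a_i)$ plus a constant. Hence $J_i$ is unique for almost every $a$.

Let $\mathcal D(a)$ be the directed graph in which the parent set of $i$ is $\mathrm{pa}(i)=\{1,\dots,i-1\}\setminus J_i$. Put $p_i=|\mathrm{pa}(i)|$. For a positive definite $S$, let $[S_A^{-1}]$ be the inverse of the principal submatrix indexed by $A$, padded with zeros. Define
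$$
\widehat K_{\mathcal D}(S)=\sum_{i=1}^p\Big\{(n-p_i)\big[S^{-1}_{\mathrm{pa}(i)\cup\{i\}}\big]-(n-p_i-1)\big[S^{-1}_{\mathrm{pa}(i)}\big]\Big\},
$$
and let $R_{\mathcal D}=E\log|\widehat K_{\mathcal D}(S)|$ for $S\sim\mathcal W_p(n,I_p)$.

**Theorem 4.1** *Under the Stein loss,*
$$
\lim_{k\to\infty}r(\pi_k)=\frac1{|\Omega|}\int_\Omega R_{\mathcal D(a)}\,da. \tag{4.1}
$$
*The limit equals $R_0$ if and only if*
$$
c_{ij}-c_{i-1,j}\ge\sup_{a\in\Omega}(a_{i-1}-a_i)\qquad\text{for all }1\le j<i\le p. \tag{4.2}
$$

**Proof.** Realize all the priors on one probability space by $\theta_{ij}=k^{a_i+c_{ij}}\omega_{ij}$. Here $a$ is uniform on $\Omega$, $\omega_{ii}=1$, and the $\omega_{ij}$, $i>j$, are uniform on $(-1,1)$. These variables and $Z$ are independent. Fix their values outside a null set, and put $S=ZZ^t$.

Write a draw from the posterior as $Y\Theta$, and write row $i$ of $Y$ as $y_i(v_i,1,0,\dots,0)$ with $v_i\in\mathbb R^{i-1}$. Right translation multiplies $\gamma$ by a constant. The posterior density of $(y_i,v_i)_{i\le p}$ is therefore proportional to
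$$
1\Big\{a+\frac{(\log y_i)_{i\le p}}{\log k}\in\Omega\Big\}\prod_{i=1}^py_i^{n-1}\exp\Big\{-\frac{y_i^2}2(v_i,1,0)S(v_i,1,0)^t\Big\}1\{v_i\in\mathcal C_{i,k}\}, \tag{4.3}
$$
where
$$
\mathcal C_{i,k}=\{v:\ |\omega_{ij}+(vM)_j|<1\text{ for }j<i\},\qquad M_{mj}=k^{b_{mj}}\omega_{mj}\quad(j\le m<i),
$$
and $M$ is lower triangular. We fix $i$, write $J=J_i$, and study this convex set.

A minor of $M$ is a signed sum over matchings of its rows with its columns. Each term is $k$ raised to the weight of the matching, times a monomial in the $\omega_{mj}$ with $m>j$. Different matchings give different monomials, so almost surely the leading terms do not cancel. Consequently row $J$ of the exterior power $\wedge^{|J|}M$ is of strictly larger order than every other row of every exterior power, including $\wedge^0M=1$.

The norm of $\wedge^rM$ is the product of the $r$ largest singular values. Hence exactly $|J|$ singular values tend to infinity, and the others tend to zero. The wedge product of the first $|J|$ left singular vectors tends, up to sign, to the coordinate vector indexed by $J$. So the span $F_k$ of the other left singular vectors tends to $\mathbb R^{\mathrm{pa}(i)}$.

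Since $\max_{j<i}|\omega_{ij}|<1$, the set $\mathcal C_{i,k}$ contains a closed ball in $F_k$ centered at zero with radius $\rho_k\to\infty$. It also lies within distance $o(1)$ of $F_k$. For $f\in F_k$, let $\beta_k(f)$ be the $|J|$-dimensional volume of $\mathcal C_{i,k}\cap(f+F_k^\perp)$. Taking convex combinations with the points $\pm\rho_kf/|f|$ gives
$$
(1-|f|/\rho_k)_+^{|J|}\le\frac{\beta_k(f)}{\beta_k(0)}\le(1+|f|/\rho_k)^{|J|},
$$
where the lower bound is used only for $|f|<\rho_k$. Thus Lebesgue measure on $\mathcal C_{i,k}$, divided by $\beta_k(0)$, converges locally to Lebesgue measure on $\mathbb R^{\mathrm{pa}(i)}$.

The first indicator in (4.3) tends to one pointwise. After integration over the slices, the contribution of row $i$ to the normalizing constant and to the second moments is dominated by
$$
Cy_i^{n-1}\{1+y_i^2(1+|f|^2)\}e^{-cy_i^2(1+|f|^2)}(1+|f|)^{|J|}.
$$
Its integral in $y_i$ is $O((1+|f|)^{|J|-n})$, which is integrable in $f$ because $p_i+|J|=i-1<n$.

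By dominated convergence, the second moments of row $i$ of $Y$ tend to those of a row vector $y$ supported on $\mathrm{pa}(i)\cup\{i\}$, with density proportional to $y_i^{n-p_i-1}e^{-ySy^t/2}$ on $y_i>0$. Completing the square gives
$$
E[y^ty]=\big[S_{\mathrm{pa}(i)}^{-1}\big]+(n-p_i)\Big(\big[S^{-1}_{\mathrm{pa}(i)\cup\{i\}}\big]-\big[S_{\mathrm{pa}(i)}^{-1}\big]\Big).
$$
Summing over the rows, we find that $B_k=E[W\mid T]$ tends almost surely to $B_\infty=Z^t\widehat K_{\mathcal D(a)}(S)Z$. Also
$$
E[\log|W|\mid T]\le\log|B_k|\le\operatorname{tr}B_k=E[\operatorname{tr}W\mid T],
$$
so $\log|B_k|$ and $\operatorname{tr}B_k$ are uniformly integrable. Now (2.3) proves (4.1). It also shows that $\Delta(\pi_k)\to0$ if and only if $B_\infty=D^{-1}$ almost surely.

For the complete graph this identity holds, since $Z^t[S_{\{1,\dots,i\}}^{-1}]Z=\operatorname{diag}(I_i,0)$. Conversely, suppose it holds for a graph that occurs with positive probability. By continuity it holds at $Z=I_p$. There it says that vertex $i$ has $p_i+p+1-2i$ children. So vertex $1$ is a parent of all later vertices, and induction on $i$ shows that the graph is complete.

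Finally, $\mathcal D(a)$ is complete for almost every $a$ exactly when all the weights $b_{mj}$ are nonpositive throughout $\Omega$, for every $i$. For $m=i-1$ this is (4.2). The other cases follow by summing (4.2) along a column. ∎

### 4.2 The sequences of Tsukuma and Kubokawa

For the unrestricted problem, $\Omega=(-1,1)^p$. Condition (4.2) becomes $c_{ij}-c_{i-1,j}\ge2$. Hence $3(i-j)-1$ can be replaced by $2(i-j)$, and no exponent can be smaller than this.

For ordered innovation variances, $\Omega=\{|a_1|<1/2,\ 0<a_i-a_{i-1}<2\}$. The supremum in (4.2) is zero, so $c_{ij}=0$ suffices. The range of the autoregressive coefficients need not grow at all.

For the determinant restriction in Appendix A.2 of the 2012 discussion paper,
$$
\Omega=\Big\{0<\sum_ia_i<2p,\ \ |a_i|<1\ (i\ge2)\Big\}.
$$
Here $\sup(a_1-a_2)=3p$. With the exponents used elsewhere in that paper, $c_{21}=2$, so that sequence is not least favorable. The minimaxity theorem it supports remains true, since $c_{ij}=3p(i-j)$ satisfies (4.2).

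In the unrestricted problem, no choice of exponents attains the optimal order in (3.2).

**Proposition 4.1** *If $\Omega=(-1,1)^p$ and (4.2) holds, then $\liminf_{k\to\infty}\mathcal I(\pi_k)\Delta(\pi_k)>0$.*

**Proof.** Let $F(t)=e^t/(1+e^t)$. In (2.4) take $\phi_1=\alpha F(x_1-\log k)$ with $0<\alpha\le1/2$, and $\phi_i=0$ for $i>1$. Since $\xi_1$ is uniform on $(-\log k,\log k)$,
$$
2(\log k)\,EF'(x_1-\log k)\to EF(x_1^\circ)>0,\qquad2(\log k)\,EF(x_1-\log k)^2\le Ez_{11}^2/2 .
$$
We have $\phi_1+\log(1-\phi_1)\ge-\phi_1^2$. A sufficiently small fixed $\alpha$ therefore gives $\Delta(\pi_k)\ge c/\log k$ for large $k$.

Inversion carries $\gamma$ to a right invariant measure. So $\Theta^{-1}$, and hence $T=\Theta^{-1}Z$, has density at most $C/\gamma(P_k)$ with respect to $dU\,dx$. Since $Ew(\sigma)=0$, formula (2.2) gives, for large $k$,
$$
\mathcal I(\pi_k)\ge\log\gamma(P_k)-C\ge\Big(\sum_{i>j}c_{ij}\Big)\log k-C.
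$$
The sum is positive by (4.2). ∎

## 5 Concluding Remarks

We have found the least information, and the least logarithm of the number of atoms, that a nearly least favorable prior for the covariance matrix can have, with exact leading constants. By Theorem 3.1, both optima are reached within the order restriction on innovation variances considered by Tsukuma and Kubokawa. That restriction therefore contains asymptotically hardest parameter sets of every large covering number.

The exponential number of atoms is a multivariate effect. For $p=1$ the construction of Theorem 3.1 involves only $\xi_p$, and gives deficit $O(L^{-3})$ with $O(L^{32})$ atoms. Polynomially many atoms thus suffice for a single variance.

Our results are for the Wishart model and the Stein loss, with $n$ and $p$ fixed. We have not treated other losses or elliptical distributions. For $p\ge3$ the constants are characterized by variational problems, which we have not solved in closed form.

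## A Appendix

### A.1 Proof of Lemma 2.1

We combine the refinement method of Christ (1998) with a factorization familiar from total positivity (Lusztig (1994)). Let $r=p(p-1)/2$ and
$$
(i_1,\dots,i_r)=(1;\ 2,1;\ \dots;\ p-1,\dots,1).
$$
The index $i$ occurs $p-i$ times. We claim that the map $t\mapsto H_{i_1}(t_1)\cdots H_{i_r}(t_r)$ is injective where all $t_j\ne0$, with absolute Jacobian $\prod_j|t_j|^{i_j-1}$.

Write the last block as $H_{p-1}(\tau_{p-1})\cdots H_1(\tau_1)$. The last row of the whole product is
$$
(\tau_{p-1}\cdots\tau_1,\ \tau_{p-1}\cdots\tau_2,\ \dots,\ \tau_{p-1},\ 1).
$$
It determines $\tau$, with absolute Jacobian $\prod_i|\tau_i|^{i-1}$. For fixed $\tau$, the upper left block of order $p-1$ is a right translate of the corresponding product in dimension $p-1$. The claim follows by induction.

Put $\lambda_i=|A|/(2rv_i)$ and $A_r=A$. For $j=r,\dots,1$ define
$$
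A_{j-1}=\big\{u\in A_j:\ |\{t:uH_{i_j}(t)\in A_j\}|\ge\lambda_{i_j}\big\}.
$$
By Fubini's theorem, each step removes measure at most $\lambda_{i_j}v_{i_j}=|A|/(2r)$. So there is a point $u_0\in A_0$.

Consider the set of $t$ such that $u_0H_{i_1}(t_1)\cdots H_{i_j}(t_j)\in A_j$ for every $j$. Given admissible earlier coordinates, $t_j$ ranges over a set of measure at least $\lambda_{i_j}$. The integral of $|t|^{i-1}$ over a set of measure at least $\lambda$ is at least $c\lambda^i$. Changing variables and integrating successively, we obtain
$$
|A|\ge c\prod_j\lambda_{i_j}^{i_j}=c\prod_i\lambda_i^{i(p-i)}. \qquad ∎
$$

### A.2 Proof of Lemma 2.2

Condition (2.5) is preserved by translations and mixtures. It therefore holds for the smooth positive density $g_\eta$ obtained by convolving $\mu$ with a centered normal law of covariance $\eta I_{p-1}$.

Take $\Phi_i=-d_i\chi\nabla_i\log g_\eta$, where $\chi\in C_c^\infty$ and $0\le\chi\le1$. Integration by parts gives
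$$
\int\Big(\chi-\frac{\chi^2}2\Big)\sum_id_i^2\frac{(\nabla_ig_\eta)^2}{g_\eta}\le\Delta_* .
$$
Letting $\chi\uparrow1$ yields $\mathcal E(\sqrt{g_\eta})\le\Delta_*$. As $\eta\to0$, a subsequence of $\sqrt{g_\eta}$ converges weakly in $H^1$ and, by Rellich's theorem, locally in $L^2$. Its limit $\psi$ satisfies $\mu=\psi^2ds$. Lower semicontinuity gives $\mathcal E(\psi)\le\Delta_*$. ∎

### A.3 Proof of Lemma 3.1

Let $h(A,W)=\operatorname{tr}AW-\log|A|$. Then
$$
E\log\det E[W\mid X]+p=\min_AEh(A(X),W),
$$
where the minimum is over positive definite matrix functions. For $0<\eta<1$, let $A_\eta$ be obtained by moving each eigenvalue of $A$ to the nearest point of $[\eta,1/\eta]$.

In an eigenbasis of $A$, the function $h$ is a sum of terms $\alpha\omega-\log\alpha$. Here $\alpha$ is an eigenvalue of $A$, and $\omega$ is a diagonal entry of $W$ in that basis. Raising $\alpha$ to $\eta$ increases such a term by at most $\eta\omega$. Lowering $\alpha$ to $1/\eta$ increases it by at most $\log^+(\eta/\omega)$, because the term is convex with minimum at $\alpha=1/\omega$.

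Now $1/\omega\le\operatorname{tr}W^{-1}=\operatorname{tr}(ZZ^t)^{-1}$. Each diagonal entry of $(ZZ^t)^{-1}$ has the law of $1/\chi^2_{n-p+1}$, so it has a finite moment of order $1/4$. Since $\log^+t\le4t^{1/4}$,
$$
Eh(A_\eta(X),W)\le Eh(A(X),W)+C\eta^{1/4}. \tag{A.1}
$$

Let $A$ be the minimizer for $(W,X)$, and use $A_\eta$ for $(W',X')$. On the event in the hypothesis, $h$ changes by at most $C\varepsilon\eta^{-1}\operatorname{tr}W$. Both values of $h$ have $L^2$ norm at most $C/\eta$, so the complementary event contributes at most $C\sqrt\varepsilon/\eta$. Taking $\eta=\varepsilon^{2/5}$ proves one of the two required inequalities. The same argument, starting from the minimizer for $(W',X')$, proves the other. ∎
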